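# Sharp Limits on Compact Parameterizations of Nonlinear Eigenvector Problems with Quadratic Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration of the self-consistent field (SCF) iteration is cheapest when the matrix of a nonlinear eigenvector problem (NEPv) depends on the $n\times k$ eigenbasis $X$ through few unitarily invariant parameters. An energy has many NEPv formulations with the same residual, so one may hope to save parameters by changing the formulation. We determine, up to absolute constant factors, the largest possible saving over parameterization by Rayleigh quotients, for real energies that are quadratic in $XX^T$ and for $2\le k\le n/5$. If some formulation has a continuous parameterization by $p\ge1$ real numbers, even locally, then the energy is a linear term plus a quadratic form in $O(p+\min\{p^3/k^4,\,pn/k\})$ Rayleigh quotients. For every $1\le p\le k(n-k)$ we construct an energy that attains this order. It follows that a Hartree–Fock chain with Coulomb interaction needs on the order of $nk$ parameters in every formulation. For uniform multidimensional scaling with $s$ views, one of them generic and of dimension at least $n-1$, we prove the lower bound $nk/2-O(sk^3)$ when $k\ge2$. For $k=1$, $s$ parameters suffice.

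**Keywords:** SCF iteration, eigenvector nonlinearity, Anderson acceleration, Sylvester operator, tensor rank

## 1 Introduction

Let $H(X)$ be a real symmetric $n\times n$ matrix that depends only on the range of $X\in\mathbb R^{n,k}$. The associated NEPv is
$$H(X)X=X\Lambda,\qquad X^TX=I_k. \tag{1}$$
We study the case in which (1) describes the critical points of a *quadratic energy*
$$f(P)=\operatorname{tr}(AP)+\tfrac12B(P,P),\qquad P=XX^T, \tag{2}$$
where $A$ is symmetric and $B$ is a symmetric bilinear form on symmetric matrices. This class contains the Hartree and Hartree–Fock energies and the objective of uniform multidimensional scaling (UMDS) [18].

Lu, Werner and Bai [14] accelerate the SCF iteration for (1) by writing $H(X)=\widehat H(\rho(X))$, with $\rho$ unitarily invariant, and mixing the vectors $\rho(X_i)$. They call $\rho$ a ui-parameterization. Their compact examples use a sparsity pattern, the charge density, or a few Rayleigh quotients $\operatorname{tr}(X^TM_jX)$; see also [2]. In the absence of such structure they mix aligned bases, which have $nk$ entries. A similar device is used for exact exchange in [8]. For UMDS, the authors of [14] note that they have no compact parameterization at hand, and they omit that variant from the experiment.

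A lower bound for one given $H$ would not settle the matter, because the energy does not determine $H$. This freedom is used in the design of NEPv formulations [12] and in the compression of exchange operators [13]. For real problems with $k=1$ it can even make SCF quadratically convergent [3, 10]. It can also reduce the number of parameters from $k(n-k)$ to $O(k^{3/2}n^{1/2})$, as Example 1 below shows. We therefore ask how few parameters suffice when the formulation may be chosen as well. We know of no earlier lower bound for this question.

The proof reduces to the study of a four-linear form with low-rank contractions. We differentiate Schur complements, a technique that goes back to Flanders [7] and was developed for tensors by Cohen and Moshkovitz [5] and by Moshkovitz and Zhu [15]. The main theorem of [15] bounds the partition rank of a matrix of multilinear forms by a constant times its commutative rank. Partition rank is too weak for our purpose: it is at most $2s$ for UMDS with $s$ views. We need the rank of one particular flattening, with the correct dependence on $k$, in the presence of unknown terms of full rank.

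**Contributions.** For real quadratic energies we obtain three results.

- For $2\le k\le n/5$, a continuous parameterization of any formulation by $p\ge1$ numbers can be replaced by one with $O(p+\min\{p^3/k^4,pn/k\})$ Rayleigh quotients. This order is sharp for all $p\le k(n-k)$ (Theorem 1).
- For $k\ge2$, the $nk$ parameters of basis alignment are optimal in order, as $n\to\infty$, for a Hartree–Fock chain and for UMDS with a generic view of full dimension (Corollary 2 and Theorem 2).
- For almost every linear term $A$, the same lower bounds hold for the rank of the SCF Jacobian in every differentiable formulation. They also hold for the rank of the error of every symmetric Sylvester preconditioner for the Newton operator (Corollary 1 and Remark 1).

**Organization.** Section 2 defines the quantities to be compared and states the main theorem. Section 3 contains four rank estimates, which Section 4 combines into the upper bound. Section 5 gives the matching constructions, Section 6 treats the two applications, and Section 7 concludes.

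**Notation.** We write $\mathbb S^n$ for the real symmetric matrices and identify $W\in\mathbb R^{n,n}$ with the form $W(a,b)=a^TWb$. The Grassmannian $\mathcal G(n,k)$ is the set of orthogonal projectors of rank $k$. Its dimension is $k(n-k)$. The gradient of $X\mapsto f(XX^T)$ is $\nabla f(X)$, and $F^\dagger$ is the pseudoinverse of $F$. We put $x\cdot a=xa^T+ax^T$, and $U\cdot N$ is the span of such products for subspaces $U,N$. The constants in $O(\cdot)$ are absolute. We use standard facts on semialgebraic sets: existence of semialgebraic selections, generic differentiability, decomposition into finitely many manifolds, and the fiber dimension formula [4].

## 2 Formulations and Their Parameterizations

### 2.1 Parameters and Rayleigh Quotients

**Definition 1.** A *Hamiltonian* for $f$ on an open set $\mathcal O\subset\mathcal G(n,k)$ is a map $H:\mathcal O\to\mathbb S^n$ such that
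$$(I-P)H(P)X=\tfrac12(I-P)\nabla f(X)\qquad\text{for all }P=XX^T\in\mathcal O. \tag{3}$$
Let $p(f)$ be the least $p$ for which $f$ has, on some nonempty open $\mathcal O$, a Hamiltonian $\widehat H\circ\rho$ with $\rho:\mathcal O\to\mathbb R^p$ continuous. Let $r(f)$ be the least $r$ for which there are $M_0,\dots,M_r\in\mathbb S^n$ with
$$f(P)=\operatorname{tr}(M_0P)+\sum_{j=1}^r\pm\operatorname{tr}(M_jP)^2\qquad\text{on }\mathcal G(n,k).$$

By a *formulation* we mean a choice of Hamiltonian. Condition (3) says that $P$ is a critical point of $f-\operatorname{tr}(H(P)\,\cdot\,)$. Up to scaling, it covers the condition $H(X)X=\nabla f(X)$ of [14, Remark 2], and it allows level shifts. We require no regularity of $\widehat H$ and no eigengap, so a lower bound on $p(f)$ applies to all continuous ui-parameterizations.

### 2.2 Distance from a Sylvester Operator

Associate with $B$ the four-linear form
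$$T(x,a,y,b)=B(x\cdot a,\;y\cdot b).$$
For any four-linear form $T$ and matrices $X=[x_1,\dots,x_c]$, $Y=[y_1,\dots,y_d]$, let $T[X,Y]$ be the $cn\times dn$ matrix whose $(i,j)$ block represents $(a,b)\mapsto T(x_i,a,y_j,b)$. It is bilinear in $(X,Y)$, and
$$T[XG,YG']=(G^T\otimes I)\,T[X,Y]\,(G'\otimes I). \tag{4}$$

Let $X$ be orthonormal and $X^TE=0$. The projector onto $\operatorname{range}(X+E)$ is
$$P+XE^T+EX^T+EE^T-XE^TEX^T$$
up to third-order terms. Hence the Hessian of $f$ in this chart is
$$Q_X(E,E')=\operatorname{vec}(E)^T\big(T[X,X]+2I\otimes F-2X^TFX\otimes I\big)\operatorname{vec}(E'), \tag{5}$$
where $F\in\mathbb S^n$ is the gradient of (2) with respect to $P$. A *Sylvester form* is the restriction to $\{E:X^TE=0\}$ of $I\otimes W+\Lambda\otimes I$, with $W\in\mathbb S^n$ and $\Lambda\in\mathbb S^k$.

**Definition 2.** Let $\sigma(f,P)$ be the least rank of the difference between $Q_X$ and a Sylvester form. Let $\sigma(f)$ be the least $\sigma$ such that $\sigma(f,P)\le\sigma$ on a nonempty open set.

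By (5), these numbers do not depend on $A$.

**Lemma 1.** $\sigma(f)\le p(f)\le\min\{r(f),\,k(n-k)\}$.

*Proof.* For the second inequality, take as $\rho$ either the quotients $\operatorname{tr}(M_jP)$ or a chart.

For the first, let $d=k(n-k)$ and $p=p(f)$, and take any small closed ball in $\mathcal O$. A continuous map from a compact metric space of dimension $d$ into $\mathbb R^p$ has a fiber of dimension at least $d-p$ [9, Theorem VI 7]. Let the fiber of $\rho$ over $y$ in the ball have this property. By (3), it consists of critical points of $g=f-\operatorname{tr}(\widehat H(y)\,\cdot\,)$.

The critical points of $g$ in the ball form a semialgebraic set, which therefore contains a smooth manifold of dimension at least $d-p$. Its tangent spaces lie in the null space of the Hessian of $g$. By (5), this Hessian differs from $Q_X$ by a Sylvester form. Thus the semialgebraic set $\{P:\sigma(f,P)\le p\}$ is dense in $\mathcal O$, and so it has an interior point. ∎

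**Corollary 1.** Fix $B$. For almost every $A\in\mathbb S^n$, every critical point $P$ of (2) satisfies $\sigma(f,P)\ge\sigma(f)$.

*Proof.* The semialgebraic set $\{P:\sigma(f,P)<\sigma(f)\}$ has empty interior, so its dimension is less than $k(n-k)$. The matrices $A$ for which a given $P$ is critical form an affine space of codimension $k(n-k)$. The exceptional $A$ therefore form a set of positive codimension. ∎

**Remark 1 (SCF and Newton's method).** Let $H$ be a Hamiltonian that is differentiable at a solution of (1) with a positive eigengap. In the notation of [14, Assumption 1], the reduced Newton operator is
$$\mathcal Q(Z)=X_\perp^T\,\mathbf DH(X)[X_\perp Z]\,X+\mathcal S(Z),\qquad \mathcal S(Z)=\Lambda_\perp Z-Z\Lambda,$$
and the SCF Jacobian is $I-\mathcal S^{-1}\mathcal Q$ [1]. Differentiating (3) shows that $2\mathcal Q$ represents $Q_X$. In the situation of Corollary 1, the SCF Jacobian thus has rank at least $\sigma(f)$, whichever $H$ is used. So does $I-\widetilde{\mathcal S}^{-1}\mathcal Q$ for every invertible Sylvester operator $\widetilde{\mathcal S}$ with symmetric coefficients.

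### 2.3 The Main Theorem

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $2\le k\le n/5$ and $1\le p\le k(n-k)$, and put
$$\Phi=p+\min\Big\{\frac{p^3}{k^4},\ \frac{pn}{k}\Big\}.$$

(a) Every real quadratic energy with $\sigma(f)\le p$, and in particular every one with $p(f)\le p$, has $r(f)\le C\Phi$.

(b) Some real quadratic energy has $p(f)\le p$ and $r(f)\ge c\,\Phi$.

There are three regimes. For $p\le k^2$, Rayleigh quotients are optimal up to a constant factor. For $k^2\le p\le k^{3/2}n^{1/2}$, the number of quotients that $p$ parameters can replace grows like $p^3$. Beyond that point it grows linearly again, and it reaches order $n^2$ only when $p$ has order $nk$.

## 3 Rank Estimates for Four-Linear Forms

A four-linear form $T(x,a,y,b)$ can be viewed as a bilinear form in three ways. We denote its ranks by
$$\operatorname{rk}_1T\ \text{ for }(x\otimes a,\,y\otimes b),\qquad \operatorname{rk}_2T\ \text{ for }(x\otimes b,\,y\otimes a),\qquad \operatorname{rk}_3T\ \text{ for }(x\otimes y,\,a\otimes b).$$
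Exchanging $y$ and $b$ preserves $\operatorname{rk}_1$ and interchanges the other two.

### 3.1 Differentiating a Schur Complement

The following identities are standard; compare [5, 7, 15].

**Lemma 2.** Suppose that $\operatorname{rank}(F+\varepsilon F_1+\eta F_2+\varepsilon\eta F_{12})\le\operatorname{rank}F$ for all real $\varepsilon,\eta$. If $z^TF=0$ and $Fw=0$, then
$$z^TF_1w=z^TF_2w=0,\qquad z^TF_{12}w=z^TF_1F^\dagger F_2w+z^TF_2F^\dagger F_1w.$$

*Proof.* In singular vector bases, $F=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. For small $\varepsilon,\eta$, the Schur complement of the leading block vanishes. Compare the coefficients of $\varepsilon$, $\eta$ and $\varepsilon\eta$. ∎

### 3.2 Maps That Are Linear up to Small Rank

The next lemma will control the unknown matrix $\Lambda$ in a Sylvester form. It is a stability statement in the rank metric, of the kind studied in [11].

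**Lemma 3.** Let $\lambda:\mathbb R^{n,h}\to\mathbb R^{n',h}$ be semialgebraic, and suppose that
$$\operatorname{rank}\big(\lambda(XG+X')-\lambda(X)G-\lambda(X')\big)\le t$$
for all $X,X'\in\mathbb R^{n,h}$ and $G\in\mathbb R^{h,h}$. Then there is $W\in\mathbb R^{n',n}$ with $\operatorname{rank}(\lambda(X)-WX)\le21t$ for all $X$.

*Proof.* If $h\le4t$, take $W=0$. Otherwise, let $L$ be the derivative of $\lambda$ at a point $X'$ of differentiability. Taking $G=\varepsilon I$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\operatorname{rank}(L(X)-\lambda(X))\le t$. Also $\operatorname{rank}\lambda(0)\le t$. Hence the bilinear map
$$D(X,G)=L(XG)-L(X)G$$
has values of rank at most $4t$. Let $F=D(X_0,G_0)$ have the largest rank, take a unit vector $w\in\ker F$, and define $Wx=L(xw^T)w$. Then
$$D(X,\xi w^T)w=(WX-L(X))\xi\qquad(\xi\in\mathbb R^h).$$

The subspace $\mathcal X=\{X:F^\dagger D(X,G_0)w=0\}$ has codimension at most $4t$. Apply Lemma 2 to $D(X_0+\varepsilon X,\,G_0+\eta\,\xi w^T)$. For $X\in\mathcal X$ and $z^TF=0$, it gives
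$$z^T(WX-L(X))\xi=z^TD(X,G_0)\,F^\dagger\,D(X_0,\xi w^T)w.$$
The right side has rank at most $4t$ as a form in $(z,\xi)$, and $z$ ranges over a subspace of codimension at most $4t$. So $\operatorname{rank}(WX-L(X))\le8t$ on $\mathcal X$.

Since rank-one matrices span $\mathbb R^{n,h}$, every matrix is the sum of an element of $\mathcal X$ and a matrix $X''$ of rank at most $4t$. Write $X''=X''\Pi$ with $\operatorname{rank}\Pi\le4t$. Then $L(X'')=L(X'')\Pi+D(X'',\Pi)$ has rank at most $8t$, and $WX''$ has rank at most $4t$. The total is $t+8t+8t+4t$. ∎

### 3.3 Splitting into Direct and Exchange Parts

For $h=1$, the next lemma is the decomposition obtained by differentiating a Schur complement twice, as in [15]. What we add is the gain of the factors $1/h$ and $1/h^2$. Increments of rank under enlargement of a block matrix are also used, for a different purpose, in [6].

**Lemma 4.** Let $T$ be a four-linear form on $V=\mathbb R^n$ with $\operatorname{rank}T[X,Y]\le p$ for all $X,Y\in\mathbb R^{n,h}$. Then there is a subspace $N$ of codimension at most $6p/h$ such that
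$$T=J+K\ \text{ on }V\times N\times V\times N,\qquad \operatorname{rk}_1J\le p,\qquad \operatorname{rk}_2K\le3p/h^2.$$

*Proof.* Let $\varphi(c,d)$ be the largest rank of $T[X,Y]$ when $X$ has $c$ columns and $Y$ has $d$ columns. For $0\le c,d<h$, put
$$\alpha=\varphi(c+1,d)-\varphi(c,d),\qquad \beta=\varphi(c,d+1)-\varphi(c,d),$$
$$\gamma=\varphi(c+1,d+1)-\varphi(c+1,d)-\varphi(c,d+1)+\varphi(c,d).$$
Choose $X,x_0,Y,y_0$ generically, so that $F=T\big[[X,x_0],[Y,y_0]\big]$ and its submatrices attain all four ranks.

We first interpret $\gamma$. Let $\mathcal R$ be the range of the first $d$ block columns of $F$, and let $\mathcal K$ be the kernel of its first $c$ block rows. Then $F\mathcal K$ consists of the vectors of $\operatorname{range}F$ that are supported in the last block. Hence $\dim F\mathcal K=\alpha+\gamma$ and $\dim(F\mathcal K\cap\mathcal R)=\alpha$. It follows that
$$\text{the form }(\tilde z,\tilde w)\mapsto\tilde z^TF\tilde w\text{ has rank }\gamma\text{ on }\mathcal R^\perp\times\mathcal K. \tag{6}$$
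In particular, $\alpha,\beta,\gamma\ge0$. Their sums over the $h^2$ pairs $(c,d)$ telescope and are at most $hp$, $hp$ and $p$. Fix a pair with $\alpha+\beta+h\gamma\le3p/h$.

The last blocks of the left null vectors of $F$ form a subspace of $V$ of codimension $\alpha+\gamma$. Those of the right null vectors form one of codimension $\beta+\gamma$. Let $N$ be their intersection. For $a,b\in N$, choose a left null vector $z(a)$ and a right null vector $w(b)$, depending linearly on $a$ and $b$, with last blocks $a$ and $b$.

Replacing $x_0,y_0$ by $x_0+\varepsilon x$, $y_0+\eta y$ changes $F$ into $F+\varepsilon F_1(x)+\eta F_2(y)+\varepsilon\eta F_{12}(x,y)$. Lemma 2 gives
$$T(x,a,y,b)=\underbrace{z(a)^TF_1(x)\,F^\dagger\,F_2(y)w(b)}_{J}+\underbrace{z(a)^TF_2(y)\,F^\dagger\,F_1(x)w(b)}_{K}.$$
Clearly $\operatorname{rk}_1J\le\operatorname{rank}F\le p$. Put $\tilde z^T=z(a)^TF_2(y)F^\dagger$ and $\tilde w=F^\dagger F_1(x)w(b)$, so that $K=\tilde z^TF\tilde w$. The first identities in Lemma 2 show that
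$$\tilde z^TF=z(a)^TF_2(y),\qquad F\tilde w=F_1(x)w(b).$$
Both vectors are supported in the last block. Hence $\tilde z\in\mathcal R^\perp$ and $\tilde w\in\mathcal K$, and (6) gives $\operatorname{rk}_2K\le\gamma$. ∎

### 3.4 Cancellation Between the Three Types

**Lemma 5.** Suppose that $J+K+L=0$ on $V_1\times V_2\times V_3\times V_4$, where $\operatorname{rk}_1J\le p$, $\operatorname{rk}_2K\le q$ and $\operatorname{rk}_3L\le q$. For every integer $h\ge1$, there are subspaces $N_i\subset V_i$ such that $K=0$ on $V_1\times N_2\times N_3\times N_4$ and
$$\operatorname{codim}N_2\le p/h,\qquad \operatorname{codim}N_3\le hq,\qquad\operatorname{codim}N_4\le hq.$$

*Proof.* Write $K=\langle u(x,b),v(y,a)\rangle$ and $L=\langle u'(x,y),v'(a,b)\rangle$, with bilinear maps into $\mathbb R^q$. Choose $x_1,\dots,x_h\in V_1$ to maximize the rank of
$$F:V_4\to(\mathbb R^q)^h,\qquad b\mapsto(u(x_i,b))_{i}.$$
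Put $N_4=\ker F$ and $N_3=\{y:u'(x_i,y)=0\text{ for all }i\}$. Let $\mathcal E\subset\mathbb R^q$ be the span of $u(V_1,N_4)$. Perturbing one $x_i$ at a time, we see from the first identity in Lemma 2 that $\mathcal E^h\subset\operatorname{range}F$.

The tuples $(a_i)\in V_2^h$ with $\sum_iJ(x_i,a_i,\cdot,\cdot)=0$ form a subspace $\mathcal A$ of codimension at most $p$. Let $N_2$ be the span of all their components. Since $\mathcal A\subset N_2^h$, we have $h\operatorname{codim}N_2\le p$.

For $(a_i)\in\mathcal A$, $y\in N_3$ and any $b\in V_4$, the relation $J+K+L=0$ gives
$$\sum_i\langle u(x_i,b),v(y,a_i)\rangle=0.$$
Thus $(v(y,a_i))_i$ is orthogonal to $\operatorname{range}F$, and each $v(y,a_i)$ is orthogonal to $\mathcal E$. Therefore $v(N_3,N_2)\perp u(V_1,N_4)$. ∎

## 4 From a Compact Parameterization to Rayleigh Quotients

The form $B$ is not determined by $f$. For $W\in\mathbb S^n$, the form $B_W(P,P')=\operatorname{tr}(WPP')$ satisfies $B_W(P,P)=\operatorname{tr}(WP)$ on $\mathcal G(n,k)$. Diagonalizing $B-B_W$ therefore gives
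$$r(f)\le\operatorname{rank}(B-B_W)\qquad\text{for every }W\in\mathbb S^n. \tag{7}$$
The four-linear form associated with $B_W$ is
$$T_W=W(x,y)\langle a,b\rangle+\langle x,y\rangle W(a,b)+W(x,b)\langle y,a\rangle+\langle x,b\rangle W(y,a). \tag{8}$$
Our task is to find a good $W$.

### 4.1 At Least $k^2$ Parameters

**Lemma 6.** Let $2\le k\le n$ and $p\ge k^2$. Suppose that for every $X$ in a nonempty open subset of $\mathbb R^{n,k}$ there are symmetric matrices $W_X,\Lambda_X$ with
$$\operatorname{rank}\big(T[X,X]-X^TX\otimes W_X-\Lambda_X\otimes I\big)\le p. \tag{9}$$
Then $\operatorname{rank}(B-B_W)=O(\min\{p^3/k^4,\,pn/k\})$ for some $W\in\mathbb S^n$.

*Proof.* Put $V=\mathbb R^n$ and $h=\lfloor k/2\rfloor\ge k/3$.

*Step 1: $W_X$ can be taken constant.* Split $X=[X_1,X_2]$ into $h$ and $k-h$ columns. We may assume that the open set is a product $\mathcal O_1\times\mathcal O_2$ and consists of matrices of full rank.

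Suppose that $X$ and $X'$ share the block $X_i$. Subtracting the corresponding principal submatrices in (9) gives a matrix
$$X_i^TX_i\otimes(W_X-W_{X'})+\Lambda\otimes I$$
of rank at most $2p$, with $\Lambda$ symmetric. By simultaneous diagonalization, it is congruent to a direct sum of at least $h$ matrices $W_X-W_{X'}+\lambda_jI$. One of these has rank at most $2p/h$.

Any two points of the product are joined by two such moves. Hence, for a fixed $W_0\in\mathbb S^n$, every $W_X-W_0$ is within rank $4p/h$ of a scalar matrix. Put $T^0=T-\langle x,y\rangle W_0(a,b)$. An off-diagonal submatrix of (9) shows that $T^0[X,Y]$ is within rank $5p$ of $\mathbb R^{h,h}\otimes I$, for $(X,Y)$ in a product of open subsets of $\mathbb R^{n,h}$.

Every matrix is a multiple of the difference of two points of a given open set. By bilinearity, for all $X,Y\in\mathbb R^{n,h}$ there is therefore a matrix $\Lambda(X,Y)$ with
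$$\operatorname{rank}\big(T^0[X,Y]-\Lambda(X,Y)\otimes I\big)\le20p. \tag{10}$$
We choose it semialgebraically.

*Step 2: $\Lambda$ can be taken bilinear.* Tensoring with $I$ multiplies rank by $n$. By (4) and (10), the maps $X\mapsto\Lambda(X,Y)^T$ and $Y\mapsto\Lambda(X,Y)$ satisfy the hypothesis of Lemma 3 with $t=60p/n$. Applying the lemma to the first map gives a semialgebraic $\mu(Y)\in\mathbb R^{n,h}$ with
$$\operatorname{rank}\big(\Lambda(X,Y)-X^T\mu(Y)\big)=O(p/n).$$
Let $Z=\mu(YG+Y')-\mu(Y)G-\mu(Y')$. The property of the second map shows that $\operatorname{rank}X^TZ=O(p/n)$ for every $X$. Taking $X=Z$ gives $\operatorname{rank}Z=O(p/n)$. Lemma 3 now provides $W_1\in\mathbb R^{n,n}$ with $\operatorname{rank}(\mu(Y)-W_1Y)=O(p/n)$. Consequently the form
$$T^1=T-\langle x,y\rangle W_0(a,b)-W_1(x,y)\langle a,b\rangle$$
has $\operatorname{rank}T^1[X,Y]=O(p)$ for all $X,Y\in\mathbb R^{n,h}$. Averaging $T^1[X,Y]$ with $T^1[Y,X]^T$, we may take $W_1$ symmetric.

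*Step 3: matching $W_0$ and $W_1$.* By Lemma 4, there is a subspace $N$ of codimension $O(p/k)$ such that, on $V\times N\times V\times N$,
$$T=J+K+\langle x,y\rangle W_0(a,b)+W_1(x,y)\langle a,b\rangle, \tag{11}$$
with $\operatorname{rk}_1J=O(p)$ and $\operatorname{rk}_2K=O(p/k^2)$.

The substitution $(x,a,y,b)\mapsto(a,x,b,y)$ fixes $T$ and preserves all three ranks. On $N^4$, subtract from (11) its image under this substitution. With $D=W_1-W_0$, the result is a relation $J'+K'+L=0$ in which $\operatorname{rk}_1J'=O(p)$, $\operatorname{rk}_2K'=O(p/k^2)$ and
$$L=D(x,y)\langle a,b\rangle-\langle x,y\rangle D(a,b).$$
Here $\operatorname{rk}_3L\le2\le2p/k^2$. By Lemma 5, with $y$ and $b$ exchanged, we can shrink $N$ so that $L=0$ on $N^4$, while keeping its codimension $O(p/k)$. Taking $x=y$ shows that $D(a,b)=\tau\langle a,b\rangle$ on $N$ for some scalar $\tau$.

Set $W=W_1-\frac\tau2I$. For $x,y\in V$ and $a,b\in N$, the first two terms of (8) have the same sum as the last two terms of (11). The other two terms of (8) have $\operatorname{rk}_2\le2$. After absorbing them into $K$, we have
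$$T-T_W=J+K\ \text{ on }V\times N\times V\times N,\qquad \operatorname{rk}_2K\le q=O(p/k^2). \tag{12}$$

*Step 4: counting.* On $V\times N^3$, the left side of (12) is symmetric in $y$ and $b$. Subtracting its image under this exchange gives a relation to which Lemma 5 applies, with $K$ as the middle term. After one more shrinking of $N$, we have $K=0$ on $V\times N^3$, and still $m:=\operatorname{codim}N=O(p/k)$.

Let $U=N^\perp$, so that $\mathbb S^n=U\cdot U\oplus U\cdot N\oplus N\cdot N$. We bound the blocks of $B-B_W$.

- The rows and columns indexed by $U\cdot U$ contribute rank at most $2m^2$.
- On $(V\cdot N)\times(N\cdot N)$ only $J$ remains. This block and its transpose have rank $O(p)$.
- On $(U\cdot N)\times(U\cdot N)$, write $K=\langle u(x,b),v(y,a)\rangle$ with $x,y\in U$. The vector $a$ enters only through the restriction of $v(\cdot,a)$ to $U$, which ranges over a space of dimension at most $\min\{mq,n\}$. So this block has rank at most $O(p)+m\min\{mq,n\}$.

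The total is $O(p+m^2+m\min\{mq,n\})$. Since $p\ge k^2$, $k\le n$ and $m\le n$, each term is $O(\min\{p^3/k^4,pn/k\})$. ∎

### 4.2 Proof of Theorem 1(a)

The subspace $\{E:X^TE=0\}$ has codimension $k^2$ in $\mathbb R^{n,k}$. By (4) and (5), the inequality $\sigma(f)\le p$ therefore implies (9) on an open set, with $p+2k^2$ in place of $p$. If $p\ge k^2$, Lemma 6 and (7) finish the proof.

Now let $p<k^2$. We must show that $r(f)=O(p)$. Put $k'=\max\{2,\lfloor\sqrt p\rfloor\}\le k$. Among the orthonormal bases of the points of an open set on which $\sigma(f,P)\le p$, choose five bases $[X_i,Z_i]$, with $X_i$ having $k'$ columns, such that the columns of $Z_1,\dots,Z_5$ are linearly independent. A generic choice works because $5k\le n$. Let $V_i=\operatorname{range}(Z_i)^\perp$.

Keep $Z_i$ fixed, vary $X_i$ inside $V_i$, and restrict (5) to variations of the first $k'$ columns. This gives (9) on the Euclidean space $V_i$, with $k'$ columns and rank bound $p+2k'^2$. Lemma 6 provides a symmetric form $W_i$ on $V_i$ such that
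$$B-B_{W_i}\ \text{ has rank }O(p)\text{ on }V_i\cdot V_i. \tag{13}$$

It remains to combine the $W_i$. On a Euclidean space of dimension $\nu$, a symmetric form $W$ of rank $t$ satisfies
$$\nu t/4\le\operatorname{rank}B_W\le\nu t. \tag{14}$$
Indeed, if $w_\alpha$ are the eigenvalues of $W$, then $\operatorname{rank}B_W$ counts the pairs $\alpha\le\beta$ with $w_\alpha+w_\beta\ne0$. There are $t(\nu-t)$ pairs with exactly one zero eigenvalue, and at least $t^2/4$ pairs with the same strict sign.

By (8), forming $B_W$ commutes with restriction to subspaces. Since $\dim(V_i\cap V_j)\ge3n/5$, (13) and (14) show that $W_i-W_j$ has rank $O(p/n)$ on $V_i\cap V_j$.

Using a dual basis, write $\mathbb R^n=E_0\oplus\dots\oplus E_5$ with $V_i=\bigoplus_{\alpha\ne i}E_\alpha$. Define $W$ on $E_\alpha\times E_\beta$ to be $W_j$, where $j$ is the least element of $\{1,\dots,5\}\setminus\{\alpha,\beta\}$. Then $W$ is symmetric, and $W-W_i$ has rank $O(p/n)$ on $V_i$. By (13) and (14), $B-B_W$ has rank $O(p)$ on each $V_i\cdot V_i$.

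Each block $(E_\alpha\cdot E_\beta)\times(E_\gamma\cdot E_\delta)$ omits some index $i\in\{1,\dots,5\}$, so it has rank $O(p)$. The number of blocks is bounded, and (7) completes the proof. ∎

## 5 Hamiltonians That Attain the Bound

### 5.1 Two Tools

The first tool bounds $r(f)$ from below by a single matrix rank.

**Lemma 7.** Let $2\le k\le n-2$, and let $U_1,\dots,U_4$ be mutually orthogonal subspaces. Then $r(f)\ge\operatorname{rk}_1\big(T|_{U_1\times U_2\times U_3\times U_4}\big)$.

*Proof.* Given orthonormal $x,a,y,b$, choose an orthonormal $X$ with first columns $x,y$ and $X^Ta=X^Tb=0$. By (5), $T(x,a,y,b)=Q_X(ae_1^T,be_2^T)$. The restricted form thus depends only on the values of $f$ on $\mathcal G(n,k)$. Computing it from a representation with $r$ squares gives $\operatorname{rk}_1\le r$. ∎

The second tool turns a parameterization of the gradient into one of a Hamiltonian. It uses the symmetric multisecant formula of quasi-Newton methods [17].

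**Lemma 8.** Let $X(P)$ be a continuous choice of orthonormal basis on a nonempty open set. Suppose that
$$\tfrac12\nabla f(X)=H_0(y)X+G(y),$$
where $y=y(P)\in\mathbb R^{p_0}$ is continuous and $H_0(y)\in\mathbb S^n$ and $G(y)\in\mathbb R^{n,k}$ are continuous in $y$. Then $p(f)\le p_0+2k^2$.

*Proof.* Fix $M_0\in\mathbb R^{n,k}$ and shrink the set so that $R=X^TM_0$ is invertible. The matrix $\Lambda=X^TG$ is symmetric, because $X^T\nabla f(X)$ is. Take $\rho=(y,R,\Lambda)$, put $M=M_0R^{-1}$, and define
$$\widehat H(\rho)=H_0+GM^T+MG^T-M\Lambda M^T. \tag{15}$$
Since $M^TX=I$, we get $\widehat HX=H_0X+G$. ∎

### 5.2 Proof of Theorem 1(b)

First let $p<6k^2$, so that $\Phi\le37p$. Choose $4k$ orthonormal vectors $u_\alpha,v_\alpha,u'_\alpha,v'_\alpha$ $(1\le\alpha\le k)$ and a set $\mathcal I$ of $\min\{p,k^2\}$ index pairs. Put
$$f(P)=\sum_{(\alpha,\beta)\in\mathcal I}\operatorname{tr}\big((u_\alpha\cdot v_\beta+u'_\alpha\cdot v'_\beta)P\big)^2.$$
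Then $p(f)\le|\mathcal I|\le p$. Lemma 7, applied to the spans of the four families, gives $r(f)\ge|\mathcal I|\ge p/6$.

For $p\ge6k^2$ we use energies of the form
$$f=-\sum_{j=1}^s\|C_j\|_F^2,\qquad C_j=X^TA_jX,\quad A_j\in\mathbb S^n. \tag{16}$$
For these, $\frac12\nabla f=-2\sum_jA_jXC_j$ and
$$T(x,a,y,b)=-4\sum_j\big(A_j(x,y)A_j(a,b)+A_j(x,b)A_j(y,a)\big). \tag{17}$$

Let $(s+1)m\le n$, and let $U,S_1,\dots,S_s\in\mathbb R^{n,m}$ have jointly orthonormal columns. Take
$$A_j=US_j^T+S_jU^T. \tag{18}$$
Then
$$\sum_jA_jXC_j=U\Big(\sum_jS_j^TXC_j\Big)+\sum_jS_j\,(U^TX)\,C_j .$$
The gradient is thus determined by $U^TX$, the matrices $C_j$, and the single sum $\sum_jS_j^TXC_j$. The individual matrices $S_j^TX$ are not needed. A similar mechanism produces Perazzo's forms with vanishing Hessian [16]. Lemma 8 with $H_0=0$ gives
$$p(f)\le2mk+(s+2)k^2. \tag{19}$$

To bound $r(f)$, let $m'=\lfloor m/2\rfloor$. Let $U',S_j'$ consist of the first $m'$ columns of $U,S_j$, and let $U'',S_j''$ consist of the next $m'$. The vectors
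$$x=U'\xi,\qquad a=\sum_jS_j''\alpha_j,\qquad y=U''\eta,\qquad b=\sum_jS_j'\beta_j$$
range over mutually orthogonal subspaces. On them, (17) becomes $-4\sum_j(\xi^T\beta_j)(\eta^T\alpha_j)$, which has $\operatorname{rk}_1=sm'^2$. By Lemma 7,
$$r(f)\ge s\lfloor m/2\rfloor^2 .$$

Finally, choose
$$m=\Big\lfloor\frac p{4k}\Big\rfloor,\qquad s=\min\Big\{\Big\lfloor\frac p{6k^2}\Big\rfloor,\ \Big\lfloor\frac nm\Big\rfloor-1\Big\}.$$
Then $3\le m\le n/4$ and $s\ge1$, and (19) gives $p(f)\le p$. Moreover $m\ge p/(8k)$ and $s\ge\min\{p/(12k^2),\,n/(2m)\}$. Hence $r(f)$ is at least a constant times $\min\{p^3/k^4,pn/k\}$, and this minimum is at least $\Phi/2$. ∎

**Example 1 (A saving from changing the Hamiltonian).** In (18), take $m=sk$ and $n=s(s+1)k$. The Hamiltonian used for (16) in [14] is, up to scaling, $H=-\sum_jA_jPA_j$. It satisfies
$$S_1^THS_1=-U^TPU,\qquad U^THS_j=-S_j^TPU.$$
So $H$ determines $PU$, and it determines $P$ on the dense open set where $U^TX$ has rank $k$. By invariance of domain, every continuous parameterization of this $H$ needs $k(n-k)$ numbers. By (19), the Hamiltonian (15) needs at most $5k^{3/2}n^{1/2}$.

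The new Hamiltonian also has the eigengap that SCF requires. At a critical point, $G=X\Lambda$ with $\Lambda=-2\sum_jC_j^2$. Writing $M=X+Z$ with $X^TZ=0$ turns (15) into
$$\widehat H=X\Lambda X^T-Z\Lambda Z^T.$$
If $\Lambda$ is nonsingular, the eigenvalues on $\operatorname{range}(X)$ are negative and all the others are nonnegative.

## 6 Applications

### 6.1 Hartree–Fock Exchange

Consider $k$ spinless particles on a chain of $n$ sites, with energy
$$f(P)=\operatorname{tr}(AP)+\tfrac12\sum_{\alpha\ne\beta}v(|\alpha-\beta|)\big(P_{\alpha\alpha}P_{\beta\beta}-P_{\alpha\beta}^2\big). \tag{20}$$
Without the exchange term $P_{\alpha\beta}^2$, the charge density gives $p(f)\le n$.

**Corollary 2.** Let $2\le k\le n/5$, and let $v$ be strictly convex on $[1,\infty)$, for instance $v(t)=1/t$. Then (20) satisfies $p(f)\ge\sigma(f)\ge c'nk-1$, with an absolute constant $c'>0$.

*Proof.* Put $\ell=\lfloor n/4\rfloor$ and $u_i^\pm=e_{2i-1}\pm e_{2i}$. For $i,i'\le\ell<j,j'\le2\ell$,
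$$T(u_i^+,u_j^+,u_{i'}^-,u_{j'}^-)=2\,\delta_{ii'}\delta_{jj'}\big(v(t+1)-2v(t)+v(t-1)\big),\qquad t=2(j-i).$$
The second differences are positive, so Lemma 7 gives $r(f)\ge\ell^2$. Apply Theorem 1(a) with $p=\max\{\sigma(f),1\}$, and use $\Phi\le2pn/k$. ∎

### 6.2 Uniform Multidimensional Scaling

The UMDS energy is (16), where $A_j$ is the Gram matrix of the centered columns of a data matrix $Y_j\in\mathbb R^{d_j,n}$. Up to a constant factor, $A_j$ is the centered squared distance matrix. For $k=1$ the energy is a sum of $s$ signed squares of Rayleigh quotients, so $p(f)\le s$. For $k\ge2$, a direct argument gives a lower bound with explicit constants.

**Theorem 2.** Let $2\le k<n$ and $\nu=\min\{d_1,n-1\}$, and fix $Y_2,\dots,Y_s$ arbitrarily. For almost every $Y_1$, the UMDS energy satisfies
$$p(f)\ \ge\ \sigma(f)\ \ge\ \tfrac12k\nu-\tfrac12sk^3-(s+2)k^2 .$$

*Proof.* We may assume that $\ell=\nu-sk^2$ is positive. Let $\widehat A_j$ be the leading $\nu\times\nu$ submatrix of $A_j$. We claim that, for almost every $\widehat A_1\in\mathbb S^\nu$,
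$$\operatorname{rank}\Big(I\otimes\widehat A_1+\Gamma_1\otimes I+\sum_{j\ge2}\Gamma_j\otimes\widehat A_j\Big)\ge k\ell\qquad\text{for all }\Gamma_1,\dots,\Gamma_s\in\mathbb R^{k,k}. \tag{21}$$

Fix the off-diagonal entries of $\widehat A_1$, and let $\delta\in\mathbb R^\nu$ be its diagonal. Suppose that (21) fails for a set of $\delta$ of dimension $\nu$. The $\Gamma_j$ have $sk^2$ entries in total. Hence, for one choice of them, the rank is less than $k\ell$ on a semialgebraic set of $\delta$ of dimension at least $\ell$. The projection of this set onto some $\ell$ coordinates has an interior point.

The principal minor of order $k\ell$ belonging to those coordinates is a polynomial in them alone, with leading term $\prod_\alpha\delta_\alpha^k$. It cannot vanish on an open set. This contradiction and Fubini's theorem prove the claim.

The polynomial map $Y_1\mapsto\widehat A_1$ attains every positive definite matrix. It is thus a submersion almost everywhere, and preimages of null sets are null. For almost every $Y_1$, therefore, (21) holds and the leading $k\times k$ submatrix of $A_1$ has simple eigenvalues.

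The discriminant of $C_1=X^TA_1X$ is then a nonzero analytic function on $\mathcal G(n,k)$. We can choose $X$ such that $C_1$ has simple eigenvalues and $\sigma(f,XX^T)\le\sigma(f)$. The second group of terms in (17) contributes rank at most $sk^2$ to $T[X,X]$. Removing the constraint $X^TE=0$ adds at most $2k^2$. Hence, for some $W$ and $\Lambda$,
$$\operatorname{rank}\Big(\sum_jC_j\otimes A_j-I\otimes W-\Lambda\otimes I\Big)\le\sigma(f)+(s+2)k^2 .$$

Taking the commutator with $\Omega\otimes I$, where $\Omega\in\mathbb R^{k,k}$, at most doubles the rank and eliminates $W$:
$$\operatorname{rank}\Big(\sum_j[\Omega,C_j]\otimes A_j-[\Omega,\Lambda]\otimes I\Big)\le2\sigma(f)+2(s+2)k^2 .$$
In an eigenbasis of $C_1$, the commutator $[\Omega,C_1]$ can be any matrix with zero diagonal. Since $k\ge2$, we can make it a cyclic permutation matrix, which is invertible. Multiply by $[\Omega,C_1]^{-1}\otimes I$ and keep the leading $\nu\times\nu$ part of each block. The result has the form in (21), so $k\ell\le2\sigma(f)+2(s+2)k^2$. ∎

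At the size $(n,k,s)=(3312,6,2)$ of the largest UMDS test in [14], and with a generic view of full dimension, the bound is $9573$. The Grassmannian has dimension $19836$.

**Remark 2 (The constant $1/2$).** The leading constant is exact for $k=2$ and $s=1$. Locally choose $X=[x_1,x_2]$ continuously with $C_1=\operatorname{diag}(c_1,c_2)$. Then
$$\tfrac12\nabla f=-2c_1A_1X+\big[\,0,\ 2(c_1-c_2)A_1x_2\,\big],$$
and Lemma 8 applies with $y=(c_1,c_2,x_2)$. For a generic view with $d_1\ge n-1$, we obtain $n-17\le p(f)\le n+10$.

## 7 Concluding Remarks

For real quadratic energies with $2\le k\le n/5$, we determined up to constant factors how many Rayleigh quotients $p$ parameters can replace when the Hamiltonian may be chosen freely. Changing the Hamiltonian can help considerably, as Example 1 shows. For the Hartree–Fock chain, and for UMDS with a generic view of full dimension and $n\gg sk^2$, it saves at most a constant factor over the aligned and Grassmannian schemes of [14].

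The bounds concern exact formulations in the sense of (3). They limit the number of parameters and the ranks of operators, and they do not by themselves bound iteration counts. It remains open whether Theorem 1 has a version for approximate Hamiltonians, what replaces the exponent $3$ for energies of higher degree, and what the exact leading constant is for UMDS when $k\ge3$.
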